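# Efficiency Limits of Narrow-Window Complex $S$-Estimators for Large Sensor Arrays With Gaussian Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Tunable high-breakdown $S$-estimators, such as the Rocke and $S_q$-estimators, give weight only to observations whose squared Mahalanobis distances lie in a window $[a,c]$. Their efficiencies are usually derived with the dimension $p$ fixed. This paper derives the beamforming efficiency of globally optimal $S$-estimates for complex Gaussian data when $p$ and the sample size $n$ grow together. For $p\ll n\ll p^{3/2}$, a 50% breakdown point, and $(n/p)(c/a-1)\to\omega<\infty$, no $\rho$ function has a limiting efficiency above $1/\max\{1,2-2\omega\}$, and this ceiling is sharp. In that range, the Rocke and $S_q$-estimators with any fixed tuning have limiting efficiency exactly $1/2$, even when the fixed-dimension theory predicts $0.96$. For $n$ proportional to $p$ and $c/a\to1$, a maximum-breakdown $S$-estimator needs $3p$ snapshots for a 3 dB loss, in place of the $2p$ of the Reed–Mallett–Brennan rule. For $n$ of order $p^{3/2}$, a scalar variational problem describes the transition from $1/2$ to the classical efficiency.

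**INDEX TERMS** Adaptive beamforming, complex-valued S-estimator, high-dimensional asymptotics, Reed–Mallett–Brennan rule, Sq-estimator, statistical efficiency.

## I. INTRODUCTION

An adaptive array with $p$ sensors must learn its interference covariance matrix from a limited number $n$ of snapshots. For Gaussian data and the sample covariance matrix (SCM), Reed, Mallett, and Brennan [1] showed that about $2p$ snapshots bring the output signal-to-interference-plus-noise ratio (SINR) within 3 dB of its optimum. When outliers call for a robust estimator, the designer needs to know how many additional snapshots it will cost.

The $S$-estimators of Davies [2] attain the maximum breakdown point in every dimension. Rocke [3] observed that their usual weight functions fail to reject distant points when $p$ is large, and he proposed confining the weights to a narrow window of distances. The $S_q$-estimator [4] has a window of the same kind. Fishbone and Mili [5] extended these estimators to complex data and derived their efficiency for the minimum variance distortionless response (MVDR) beamformer. They found that it can rival the efficiency of $M$-estimators.

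That analysis, like those in [6], [7] and Hössjer's efficiency ceiling for regression $S$-estimators [8], holds $p$ fixed. Maronna and Yohai [9] found by simulation that the Rocke window needed for a given efficiency widens as $n$ decreases. Joint limits in $n$ and $p$ are available for the $M$-estimators of Maronna [10] and Tyler [11], and scalar descriptions of such limits are familiar from convex robust regression [12]. Those results do not cover the nonconvex problem that defines an $S$-estimator. We are not aware of earlier work determining its efficiency when the window shrinks as $n$ and $p$ grow together.

This paper determines that efficiency, and how far it can be raised by the choice of $\rho$. The mechanism is as follows. When $n\ll p^2$, a scatter matrix has enough parameters to adjust each squared distance separately, and minimizing its determinant adjusts them by amounts of order $p^2/n$. The standard windows have width of order $\sqrt p$. For $n\ll p^{3/2}$, their $\rho$ functions therefore act as a single step, and the estimator performs like the SCM of only part of the sample.

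All results concern uncontaminated Gaussian data and global solutions, which is how $S$-estimators are defined in [2], [5]. They do not cover local solutions found by iteration, or the bisquare function, which has no inlier rejection point.

The rest of the paper proceeds as follows. Section II defines the estimators and the efficiency measure, and Section III describes the common $\rho$ functions. Section IV derives the limiting efficiency and its ceiling. Section V gives the snapshot rule and the transition to the classical theory.

We write $|\boldsymbol B|$, $\|\boldsymbol B\|$, $\|\boldsymbol B\|_F$, and $\|\boldsymbol B\|_*$ for the determinant and the spectral, Frobenius, and nuclear norms. For positive definite $\boldsymbol A$, Stein's loss is $D(\boldsymbol A)=\operatorname{Tr}\boldsymbol A-p-\ln|\boldsymbol A|$. For an index set $H$, $\boldsymbol S_H$ is the SCM of $\{\boldsymbol x_i:i\in H\}$ about its own mean, with divisor $|H|$. The variable $Z$ is real standard normal. Limits are taken as $p\to\infty$, and limits of random quantities are in probability. "With high probability" means with probability tending to one. Constants $C$ do not depend on $p$ and may change from line to line.

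## II. COMPLEX-VALUED $S$-ESTIMATORS AND MVDR EFFICIENCY

*Definition 1 (Windowed S-estimators):* Let $0<a\le c<\infty$. Let $\rho$ be nondecreasing and left-continuous, with $\rho=0$ on $[0,a]$ and $\rho=1$ on $(c,\infty)$. For $\boldsymbol x_1,\dots,\boldsymbol x_n\in\mathbb C^p$, an $S$-estimate $(\widehat{\boldsymbol\mu},\widehat{\boldsymbol\Sigma})$ minimizes $|\boldsymbol\Sigma|$ subject to

$$\frac1n\sum_{i=1}^n\rho\left((\boldsymbol x_i-\boldsymbol\mu)^{\mathsf H}\boldsymbol\Sigma^{-1}(\boldsymbol x_i-\boldsymbol\mu)\right)\le b_p.\tag{1}$$

This is [5, Def. 1] with the scale constant absorbed into $\rho$. Each of $n$, $\rho$, $a$, and $c$ may depend on $p$. Put $h=\lceil n(1-b_p)\rceil$. For continuous data, a solution exists almost surely when $n(1-b_p)\ge p+1$, and the breakdown point is maximal for $b_p=(n-p-1)/(2n)$ [5, Th. 2, Cor. 1].

For a steering vector $\boldsymbol s$ and true covariance $\boldsymbol\Sigma$, the MVDR beamformer built from $\widehat{\boldsymbol\Sigma}$ achieves the fraction

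$$\eta=\frac{(\boldsymbol s^{\mathsf H}\widehat{\boldsymbol\Sigma}^{-1}\boldsymbol s)^2}{(\boldsymbol s^{\mathsf H}\boldsymbol\Sigma^{-1}\boldsymbol s)(\boldsymbol s^{\mathsf H}\widehat{\boldsymbol\Sigma}^{-1}\boldsymbol\Sigma\widehat{\boldsymbol\Sigma}^{-1}\boldsymbol s)}$$

of the optimal SINR. For the SCM, $1-\eta$ is asymptotic to $p/n$ [1], which motivates the next definition.

*Definition 2 (MVDR efficiency):* The efficiency is $\mathrm{eff}=p/(n(1-\eta))$.

Thus, the SCM would achieve the same SINR from about $n\cdot\mathrm{eff}$ snapshots.

## III. ESTIMATOR $\rho$ FUNCTIONS

We say that a sequence of $\rho$ functions has *fixed tuning* if

$$\sqrt p\,(c/a-1)\to\Delta\in(0,\infty),\qquad \rho\left(a(1+t/\sqrt p)\right)\to r(t),$$

where $r$ has a Lipschitz derivative on $\mathbb R$. Both tunable functions of [5, Sec. IV] are of this type. To describe them, put $x=t-\Delta/2$.

The Rocke function has $a,c=1\mp\gamma$. For a fixed rejection probability $\alpha<1/2$, $\sqrt p\,\gamma$ tends to the upper normal quantile $z_\alpha$. Therefore, $\Delta=2z_\alpha$ and $r'(t)\propto(1-x^2/z_\alpha^2)_+$.

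On its window, the Gaussian $S_q$ function is an affine function of $(d-p+1)f(d)^{1-q}$, where $f$ is the $\mathrm{Gamma}(p,1)$ density. For fixed $q<1$, Stirling's formula gives $\Delta=2/\sqrt{1-q}$ and

$$r'(t)\propto\left(1-(1-q)x^2\right)_+e^{-(1-q)x^2/2}.$$

At the Gaussian distribution, the fixed-dimension efficiency in [5, Sec. VI-C] is $1/\xi_p$. Integration by parts gives

$$\xi_p=\frac{p(p+1)\,\mathrm E[d^2\rho'(d/\sigma)^2]}{\mathrm E[d^2\rho'(d/\sigma)]^2},$$

where $d\sim\mathrm{Gamma}(p,1)$ and $\mathrm E[\rho(d/\sigma)]=b$. For the two families above, the central limit theorem yields

$$\xi_p\to\xi=\frac{\mathrm E[r'(Z+\sigma_0)^2]}{\mathrm E[r'(Z+\sigma_0)]^2},\qquad\text{where }\ \mathrm E[r(Z+\sigma_0)]=b.\tag{2}$$

For example, $q=0.9$ and $b=1/2$ give $1/\xi\approx0.96$.

## IV. LARGE-ARRAY PROPERTIES OF $S$-ESTIMATORS

We use three sets of assumptions. The first specifies the model.

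**(B0)** The $\boldsymbol x_i$ are i.i.d. $\mathbb C\mathcal N(\boldsymbol\mu,\boldsymbol\Sigma)$, and $b_p\to b\in(0,1)$. The estimate is a global solution in Definition 1, with any ties broken affine equivariantly, possibly at random.

The second covers samples that are large relative to $p$. Let $R_p(t)=\rho(a(1+pt/n))$, with $\rho=0$ at negative arguments.

**(B1)** We have $n/p\to\infty$, $n/p^{3/2}\to\tau\in[0,\infty)$, and $(n/p)(c/a-1)\to\omega\in[0,\infty)$. The functions $R_p$ converge weakly to a left-continuous distribution function $R$.

Note that $R=0$ on $(-\infty,0]$ and $R=1$ on $(\omega,\infty)$. The third covers proportional samples.

**(B2)** We have $n/p\to N<\infty$, $(1-b)N>1$, and $c/a\to1$.

### A. BASIC PROPERTIES

By equivariance, the proofs may assume that $\boldsymbol\mu=\boldsymbol0$ and $\boldsymbol\Sigma=\boldsymbol I$, and that $\boldsymbol s$ is uniform on the unit sphere and independent of the data. For Hermitian $\boldsymbol M$,

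$$\mathrm E[\boldsymbol s^{\mathsf H}\boldsymbol M\boldsymbol s]=\operatorname{Tr}\boldsymbol M/p,\qquad\operatorname{Var}[\boldsymbol s^{\mathsf H}\boldsymbol M\boldsymbol s]\le\|\boldsymbol M\|_F^2/p^2.\tag{3}$$

Rescaling the argument of $\rho$ only rescales $\widehat{\boldsymbol\Sigma}$, so we also take $a=p$. Let $\boldsymbol A=\widehat{\boldsymbol\Sigma}^{-1}$, let $d_i$ be the squared distances at the solution, and put

$$\theta=p/n,\qquad L=p^2/n,\qquad\Lambda=\ln(en/p).$$

Finally, define $\boldsymbol P_i=\boldsymbol x_i\boldsymbol x_i^{\mathsf H}/\|\boldsymbol x_i\|^2-\boldsymbol I/p$ and the $n\times n$ Gram matrix $G_{ij}=\operatorname{Tr}(\boldsymbol P_i\boldsymbol P_j)$.

The first lemma is a form of John's optimality conditions [13]. It replaces the usual estimating equations and needs no smoothness of $\rho$.

*Lemma 1 (Weights):* There are $w_i\in[0,1/p]$, with sum $\bar w\in[p/c,1]$, such that

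$$\sum_iw_i(\boldsymbol x_i-\widehat{\boldsymbol\mu})=\boldsymbol0,\qquad\widehat{\boldsymbol\Sigma}=\sum_iw_i(\boldsymbol x_i-\widehat{\boldsymbol\mu})(\boldsymbol x_i-\widehat{\boldsymbol\mu})^{\mathsf H}.$$

There is also a set $H$ of size $h$ with $\operatorname{Tr}(\boldsymbol A\boldsymbol S_H)\le c$.

*Proof:* By (1), the set $\mathcal I=\{i:d_i\le c\}$ has at least $h$ elements. Averaging $d_i$ over $h$ of them proves the last claim.

Any location and precision matrix that give each $i\in\mathcal I$ a squared distance of at most $\max\{d_i,p\}$ satisfy (1). Hence, $(\widehat{\boldsymbol\mu},\boldsymbol A)$ minimizes $-\ln|\boldsymbol A|$ under these smooth constraints. The direction $(\boldsymbol0,-\boldsymbol A)$ strictly decreases all active constraints, so Karush–Kuhn–Tucker multipliers $w_i\ge0$ exist. They satisfy the displayed equations and vanish unless $p\le d_i\le c$. The second equation implies $w_id_i\le1$ and $\sum_iw_id_i=p$, which give the stated bounds. ■

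*Lemma 2 (Uniform sample bounds):* Let $p\le n=O(p^{3/2})$. For deterministic $|g_i|\le1$,

$$\mathrm E\Big\|\theta\sum_ig_i\boldsymbol P_i\Big\|\le C\sqrt\theta.\tag{4}$$

Moreover, the following hold with high probability.

(a) $\max_i|\|\boldsymbol x_i\|^2-p|\le C\sqrt{p\ln p}$, $\ \sum_i(\|\boldsymbol x_i\|^2-p)^2\le2np$, and $\|\sum_i\boldsymbol x_i\boldsymbol x_i^{\mathsf H}\|\le9n$.

(b) $\|\boldsymbol G-\boldsymbol I\|\le p^{-1/5}$. In particular, $\sum_i[\operatorname{Tr}(\boldsymbol P_i\boldsymbol B)]^2\le(1+p^{-1/5})\|\boldsymbol B\|_F^2$ for all Hermitian $\boldsymbol B$.

(c) For fixed $\delta>0$ and a constant $\epsilon_\delta>0$, $\boldsymbol S_J\succeq\epsilon_\delta\boldsymbol I$ whenever $|J|\ge p+\delta n$.

(d) $\|\sum_ig_i\boldsymbol x_i\boldsymbol x_i^{\mathsf H}\|\le C\Lambda$ whenever $0\le g_i\le1/p$ and $\sum_ig_i\le1$.

(e) If $\theta\to0$, then for all Hermitian $\boldsymbol B$,

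$$\frac1n\sum_i|p\operatorname{Tr}(\boldsymbol P_i\boldsymbol B)|\le\|\boldsymbol B\|_F+\theta^{1/3}\|\boldsymbol B\|_*.$$

*Proof:* See Appendix A. ■

With $v_i=w_i\|\boldsymbol x_i\|^2/p$, Lemma 1 gives

$$\widehat{\boldsymbol\Sigma}+\bar w\,\widehat{\boldsymbol\mu}\widehat{\boldsymbol\mu}^{\mathsf H}=\sum_iw_i\boldsymbol x_i\boldsymbol x_i^{\mathsf H}=p\sum_iv_i\boldsymbol P_i+\Big(\sum_iv_i\Big)\boldsymbol I.\tag{5}$$

Under either (B1) or (B2), $c/p\to1$. Parts (a) and (d) therefore give

$$\sum_iv_i\to1,\qquad\|\widehat{\boldsymbol\Sigma}\|+\|\widehat{\boldsymbol\mu}\|^2\le C\Lambda\ \text{ with high probability}.\tag{6}$$

### B. LIMITING EFFICIENCY

Consider the scalar problem

$$V=\min\left\{-y+\tfrac12\mathrm E[W^2]\ :\ \mathrm E[R(\tau Z+y-W)]\le b\right\},\tag{7}$$

over real numbers $y$ and real random variables $W$ defined jointly with $Z$. Write $T=\tau Z+y-W$. In units of $L$, $\tau Z$ represents the natural fluctuation of a squared distance, $y$ a common shift, and $W$ the amount by which an individual observation is pulled inward. Let $\mathcal M$ be the set of values of $\mathrm E[W^2]$ at the minimizers.

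Feasibility requires $\Pr(T\le\omega)\ge1-b$, so

$$\mathrm E[(W-\tau Z)^2]\ge(1-b)(y-\omega)_+^2.\tag{8}$$

Minimizing sequences thus have bounded $y$ and $\mathrm E[W^2]$. Since $R$ is lower semicontinuous, a weak limit attains the minimum. Every minimizer satisfies

$$\mathrm E[W]=1,\qquad W\ge0,\qquad W=0\ \text{ on }\{T>\omega\}.\tag{9}$$

The first property follows by adding a common constant to $y$ and $W$. The others follow by resetting $W$ to zero wherever they fail.

*Theorem 1 (Limiting efficiency):* Assuming (B0) and (B1), the distance from $1/\mathrm{eff}$ to $\mathcal M$ tends to zero. In particular, if $\mathcal M=\{m\}$, then $\mathrm{eff}\to1/m$.

### C. PROOF OF THEOREM 1

Under (B1), $\theta\to0$ and $\sqrt p/L\to\tau$. A squared distance $p+Lt$ has loss $R_p(t)$. By weak convergence, for each $\delta>0$,

$$R(t-\delta)-o(1)\le R_p(t)\le R(t+\delta)+o(1)\quad\text{uniformly in }t.\tag{10}$$

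Write $f_i\approx g_i$ when $n^{-1}\sum_i|f_i-g_i|\to0$. Let $Z_i$ be the increasing transform of $\|\boldsymbol x_i\|^2$ that is standard normal. The $Z_i$ are independent of the $\boldsymbol P_i$. The central limit theorem and uniform integrability give $(\|\boldsymbol x_i\|^2-p)/L\approx\tau Z_i$.

#### 1) UPPER BOUND ON THE DETERMINANT

We adapt the identity perturbation used for fitting ellipsoids to random points [14], [15]. Take a minimizer $(y,W)$ of (7), and fix $\delta\in(0,1)$. On an independent event of probability $\delta$, replace $W$ by $(\tau Z+y)_+$. Then truncate at a sufficiently high level. This gives a bounded $W'$ with

$$\mathrm E[R(\tau Z+y-W')]<b,\qquad\mathrm E[W'^2]\le\mathrm E[W^2]+C\delta.$$

Draw $W_i$ independently from the conditional law of $W'$ given $Z=Z_i$, and set

$$\boldsymbol B_0=\theta(y-2\delta)\boldsymbol I-\theta\sum_iW_i\boldsymbol P_i.$$

Applying (4) conditionally on the $W_i$ gives $\|\boldsymbol B_0\|\to0$. Also,

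$$\boldsymbol x_i^{\mathsf H}(\boldsymbol I+\boldsymbol B_0)\boldsymbol x_i=\|\boldsymbol x_i\|^2\left(1+\theta(y-2\delta)-\theta(\boldsymbol G\boldsymbol W)_i\right).$$

By Lemma 2(a) and (b), this equals $p+Lt_i$ with $t_i\approx\tau Z_i+y-2\delta-W_i$. By (10) and the law of large numbers, the pair $(\boldsymbol0,(\boldsymbol I+\boldsymbol B_0)^{-1})$ satisfies (1) with high probability. Furthermore,

$$-\ln|\boldsymbol I+\boldsymbol B_0|=-\operatorname{Tr}\boldsymbol B_0+\left(\tfrac12+o(1)\right)\|\boldsymbol B_0\|_F^2=L\left(-y+2\delta+\tfrac12\mathrm E[W'^2]+o(1)\right),$$

where we used Lemma 2(b), $n\theta^2=L$, and $p\theta^2=o(L)$. Since $\delta$ is arbitrary,

$$-\ln|\boldsymbol A|\le L(V+o(1)).\tag{11}$$

#### 2) LOCALIZATION OF THE SOLUTION

The bounds in this step and the next hold with high probability. Let $H$ be as in Lemma 1. By Lemma 2(a), the sample mean over $H$ has bounded norm. Writing $\boldsymbol x_i\boldsymbol x_i^{\mathsf H}=\|\boldsymbol x_i\|^2(\boldsymbol P_i+\boldsymbol I/p)$ and applying Lemma 2(a)–(c), we obtain

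$$|\operatorname{Tr}\boldsymbol S_H-p|\le CL,\qquad\|\boldsymbol S_H-\boldsymbol I\|_F^2\le CL,\qquad\boldsymbol S_H\succeq\epsilon_0\boldsymbol I,$$

for a constant $\epsilon_0\in(0,1)$.

Let $\boldsymbol A_1$ be $\boldsymbol A$ with its eigenvalues capped at $K=2/\epsilon_0$, and let $\boldsymbol A_2=\boldsymbol A-\boldsymbol A_1$. Since $\ln|\boldsymbol A|\le\ln|\boldsymbol A_1|+\operatorname{Tr}\boldsymbol A_2/K$,

$$\operatorname{Tr}(\boldsymbol A\boldsymbol S_H)-p-\ln|\boldsymbol A|\ge D(\boldsymbol A_1)+\frac{\epsilon_0}2\operatorname{Tr}\boldsymbol A_2-C\sqrt L\,\|\boldsymbol A_1-\boldsymbol I\|_F-CL.$$

The left side is at most $CL$, by Lemma 1, (11), and $c-p=O(L)$. Because $D(\boldsymbol A_1)\ge\|\boldsymbol A_1-\boldsymbol I\|_F^2/(2K^2)$, it follows that $D(\boldsymbol A_1)+\operatorname{Tr}\boldsymbol A_2\le CL$. The right side is at least $-CL$, so we also have $\ln|\boldsymbol A|\le CL$. Together with (11), this gives

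$$D(\boldsymbol A)\le CL,\qquad|\operatorname{Tr}\boldsymbol A-p|\le CL.\tag{12}$$

#### 3) BOUNDEDNESS OF THE PRECISION MATRIX

The bounds (12) still permit a few large eigenvalues of $\boldsymbol A$, which could dominate the SINR loss. We exclude them by showing that the weights are spread over a positive fraction of the sample.

Write $\widehat{\boldsymbol\Sigma}-\boldsymbol I+\bar w\widehat{\boldsymbol\mu}\widehat{\boldsymbol\mu}^{\mathsf H}=\boldsymbol E_1+\boldsymbol E_2$, where $\boldsymbol E_1$ is the part of $\widehat{\boldsymbol\Sigma}-\boldsymbol I$ corresponding to eigenvalues $\lambda\le2$ of $\widehat{\boldsymbol\Sigma}$. Each $\lambda$ contributes $1/\lambda-1+\ln\lambda$ to $D(\boldsymbol A)$. This is at least $(\lambda-1)^2/8$ for $\lambda\le2$, and at least $1/8$ otherwise. Hence, at most $CL$ eigenvalues exceed two, and (6) and (12) give

$$\|\boldsymbol E_1\|_F^2\le CL,\qquad\|\boldsymbol E_2\|_F\le C\Lambda\sqrt L,\qquad\|\boldsymbol E_2\|_*\le C\Lambda L.$$

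By (5),

$$n(\boldsymbol G\boldsymbol v)_i=p\operatorname{Tr}\left(\boldsymbol P_i(\boldsymbol E_1+\boldsymbol E_2)\right)/L.$$

Lemma 2(b) then gives $\|\boldsymbol v\|\le C\Lambda/\sqrt n$, and so $\sum_i|(\boldsymbol G\boldsymbol v)_i-v_i|\le C\Lambda p^{-1/5}\to0$. By Lemma 2(e), the $\boldsymbol E_2$ term has mean absolute value at most $C\Lambda(L^{-1/2}+\theta^{1/3})\to0$. Therefore,

$$nv_i\approx g_i:=p\operatorname{Tr}(\boldsymbol P_i\boldsymbol E_1)/L,\qquad\frac1n\sum_ig_i^2\le C.$$

For $J=\{i:nv_i\ge1/2\}$, the Cauchy–Schwarz inequality yields

$$\sum_iv_i\le\tfrac12+C\sqrt{|J|/n}+o(1).$$

By (6), $|J|/n$ is bounded away from zero. Lemmas 1 and 2(a) give $\widehat{\boldsymbol\Sigma}\succeq|J|\boldsymbol S_J/(3n)$, so Lemma 2(c) gives $\|\boldsymbol A\|\le C$.

#### 4) REDUCTION TO THE SCALAR PROBLEM

Put $\boldsymbol B=\boldsymbol A-\boldsymbol I$ and $y_p=\operatorname{Tr}\boldsymbol B/L$. By (12) and $\|\boldsymbol A\|\le C$, both $y_p$ and $\|\boldsymbol B\|_F^2/L$ are bounded. Split $\boldsymbol B=\boldsymbol B_1+\boldsymbol B_2$ spectrally, with $\boldsymbol B_1$ containing the eigenvalues of modulus at most $\theta^{1/6}$. For a constant $\epsilon_1>0$,

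$$-\ln|\boldsymbol A|=-Ly_p+D(\boldsymbol A)\ge-Ly_p+\left(\tfrac12-o(1)\right)\|\boldsymbol B_1\|_F^2+\epsilon_1\|\boldsymbol B_2\|_F^2.\tag{13}$$

Since $\|\boldsymbol B_2\|_*\le\theta^{-1/6}\|\boldsymbol B\|_F^2$, Lemma 2(e) gives $p\operatorname{Tr}(\boldsymbol P_i\boldsymbol B_2)/L\approx0$. The location is also negligible, because Lemma 2(a) and (6) give

$$\frac1n\sum_i|d_i-\boldsymbol x_i^{\mathsf H}\boldsymbol A\boldsymbol x_i|\le C(\|\widehat{\boldsymbol\mu}\|+\|\widehat{\boldsymbol\mu}\|^2)=o(L).$$

Now redefine $W_i=-p\operatorname{Tr}(\boldsymbol P_i\boldsymbol B_1)/L$. The identity $\boldsymbol x_i^{\mathsf H}\boldsymbol A\boldsymbol x_i=\|\boldsymbol x_i\|^2(1+\theta y_p+\operatorname{Tr}(\boldsymbol P_i\boldsymbol B))$ and Lemma 2(b) yield

$$\frac{d_i-p}L\approx\tau Z_i+y_p-W_i,\qquad\frac1n\sum_iW_i^2\le(1+o(1))\frac{\|\boldsymbol B_1\|_F^2}L.\tag{14}$$

Every subsequence has a further subsequence along which the preceding bounds hold eventually and the preceding limits hold, almost surely. We include the convergence of the empirical law of the $Z_i$ among these limits. Fix such an outcome, and consider any subsequential limit

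$$y_p\to y,\qquad\|\boldsymbol B_1\|_F^2/L\to m_1,\qquad\|\boldsymbol B_2\|_F^2/L\to m_2.$$

By tightness, we may assume that the empirical law of $(Z_i,W_i)$ converges to the law of a pair $(Z,W)$. By (14), $\mathrm E[W^2]\le m_1$.

Equations (1), (10), and (14), with the lower semicontinuity of $R$, give $\mathrm E[R(T-\delta)]\le b$ for each $\delta>0$. By left-continuity, $(y,W)$ is feasible in (7). Combining (11) and (13),

$$V\ge-y+\tfrac12m_1+\epsilon_1m_2\ge-y+\tfrac12\mathrm E[W^2]\ge V.$$

Thus, $m_2=0$ and $m_1=\mathrm E[W^2]\in\mathcal M$. The distance from $\|\boldsymbol B\|_F^2/L$ to $\mathcal M$ therefore tends to zero in probability.

#### 5) THE SINR

By (3) and $\|\boldsymbol B\|\le C$, we have $\boldsymbol s^{\mathsf H}\boldsymbol B\boldsymbol s=O(\theta)$ and $\boldsymbol s^{\mathsf H}\boldsymbol B^2\boldsymbol s=\|\boldsymbol B\|_F^2/p+O(\sqrt L/p)$ in probability. Hence,

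$$\frac1{\mathrm{eff}}=\frac1\theta\cdot\frac{\boldsymbol s^{\mathsf H}\boldsymbol B^2\boldsymbol s-(\boldsymbol s^{\mathsf H}\boldsymbol B\boldsymbol s)^2}{1+2\boldsymbol s^{\mathsf H}\boldsymbol B\boldsymbol s+\boldsymbol s^{\mathsf H}\boldsymbol B^2\boldsymbol s}=\frac{\|\boldsymbol B\|_F^2}L+o(1).\qquad■$$

### D. EFFICIENCY CEILING

When $\tau=0$, problem (7) can often be solved in closed form.

*Lemma 3 (Explicit solution):* Let $\tau=0$ and $k(t)=(1-R(t))/(1-b)$. If $t+k(t)/2$ has a unique maximizer $t_*$ on $[0,\omega]$, and $k_*=k(t_*)\ge1$, then $\mathcal M=\{k_*\}$.

*Proof:* The constraint in (7) reads $\mathrm E[k(T)]\ge1$. Put $g=t_*+k_*/2$. Take $y=t_*+k_*$, and let $W$ equal $k_*$ with probability $1/k_*$ and zero otherwise. This pair is feasible and has value $-g$. By (9), any minimizer therefore satisfies $1\le\mathrm E[W^2]\le2(y-g)$.

For $t\le\omega$, we have $k(t)\le2(g-t)$, with equality only at $t_*$. Thus, on $\{T\le\omega\}$,

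$$W^2=\big((y-g)+(g-T)\big)^2\ge4(y-g)(g-T)\ge2(y-g)k(T).$$

The outer inequality also holds on $\{T>\omega\}$, where $k(T)=0$. Taking expectations shows that it is an equality almost surely. Wherever $W\ne0$, this forces $T=t_*$ and $y-g=g-t_*$, so $W=k_*$. Hence, $\mathrm E[W^2]=k_*\mathrm E[W]=k_*$. ■

*Theorem 2 (Sharp ceiling):* Assume (B0), $n/p\to\infty$, $n=o(p^{3/2})$, and $(n/p)(c/a-1)\to\omega<\infty$. For every sequence of $\rho$ functions with these rejection points,

$$\mathrm{eff}\le e^*(\omega)+o(1),\qquad e^*(\omega)=\frac1{\max\left\{1,\ (1-b)^{-1}-2\omega\right\}}.$$

Functions with at most two jumps attain limiting efficiencies arbitrarily close to $e^*(\omega)$. If $\omega=0$, then $\mathrm{eff}\to1-b$ for every such sequence.

*Proof:* By Helly's theorem, we may pass to subsequences that satisfy (B1) with $\tau=0$. Let $(y,W)$ be a minimizer of (7), and let $m=\mathrm E[W^2]$. By (9), $m\ge1$, and $W\ge y-\omega$ wherever $W>0$. Thus, $m\ge(y-\omega)\mathrm E[W]=y-\omega$, and so

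$$V=-y+m/2\ge-\omega-m/2.$$

On the other hand, take $y=1/(1-b)$, with $W=y$ with probability $1-b$ and zero otherwise. This pair is feasible, so $V\le-1/(2(1-b))$. Hence, $m\ge(1-b)^{-1}-2\omega$, and Theorem 1 gives the ceiling.

If $\omega=0$, Lemma 3 applies with $k_*=1/(1-b)$. If $\omega>0$, choose $m$ with $1/e^*(\omega)<m\le1/(1-b)$, and set $\rho=1-(1-b)m$ on $(a,c]$. Lemma 3 applies with $t_*=\omega$ and $k_*=m$, so $\mathrm{eff}\to1/m$. ■

*Remark 1:* In the range of Theorem 2 with $b=1/2$, an efficiency of 90% requires $c/a-1\ge(4/9-o(1))p/n$, whatever the shape of $\rho$. A window with $c/a-1=p/(2n)$ already permits efficiencies arbitrarily close to one.

*Remark 2:* The Rocke function falls well short of the ceiling. If $2\gamma n/p\to\omega\in(0,1]$, then $R(t)=1/2+(3x-x^3)/4$ on the window, with $x=2t/\omega-1$. For $b=1/2$ and $\tau=0$, the maximizer in Lemma 3 is $x=-\sqrt{1-2\omega/3}$, and

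$$\mathrm{eff}\to\left(1+(1+\omega/3)\sqrt{1-2\omega/3}\right)^{-1}.$$

At $\omega=1$, this is about $0.565$, whereas the ceiling is one.

## V. COMPARISON WITH THE CLASSICAL THEORY

### A. MVDR SNAPSHOT RULE

The efficiency $1-b$ persists when $n$ is proportional to $p$.

*Theorem 3 (Snapshot rule):* Assuming (B0) and (B2),

$$\eta\to1-\frac1{(1-b)N},\qquad\text{equivalently,}\qquad\mathrm{eff}\to1-b.$$

*Proof:* See Appendix B. ■

*Corollary 1:* Assume (B0), $c/a\to1$, $n/p\to N\in(1,\infty)$, and the maximum-breakdown value $b_p=(n-p-1)/(2n)$. Then

$$\eta\to\frac{N-1}{N+1}.$$

A 3 dB loss therefore requires $n\sim3p$. More generally, a prescribed $\eta$ requires $1+\eta$ times as many snapshots as it does with the SCM. The rule is the same for the minimum volume ellipsoid, which has $a=c$, and for the Rocke and $S_q$-estimators with any fixed tuning.

### B. TRANSITION TO THE FIXED-DIMENSION EFFICIENCY

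*Theorem 4 (Fixed tuning):* Assume (B0), $n/p\to\infty$, and that $\rho$ has fixed tuning.

(i) If $n=o(p^{3/2})$, then $\mathrm{eff}\to1-b$.

(ii) The function

$$\psi(\tau)=\min\left\{-\sigma+\tfrac\tau2\mathrm E[U^2]\ :\ \mathrm E[r(Z+\sigma-U)]\le b\right\},$$

where $\sigma\in\mathbb R$ and $U$ is defined jointly with $Z$, is concave on $(0,\infty)$. It is therefore differentiable outside a countable set. If $n/p^{3/2}$ tends to a point of differentiability $\tau$, then

$$\mathrm{eff}\to e(\tau)=\frac1{2\tau^2\psi'(\tau)}.$$

(iii) Along such points, $e(\tau)\to1-b$ as $\tau\to0$, and $e(\tau)\to1/\xi$ as $\tau\to\infty$, with $\xi$ defined in (2).

*Proof:* See Appendix C. ■

For the $S_q$-estimator with $q=0.9$ and $b=1/2$, the two ends of the curve are $1/2$ and about $0.96$. The efficiency predicted by the formula of [5] is approached when $n$ is a large multiple of $p^{3/2}$, but not when it is a large fixed multiple of $p$.

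## VI. CONCLUSION

This paper has determined the large-array MVDR efficiency of globally optimal narrow-window $S$-estimators for complex Gaussian data. For $p\ll n\ll p^{3/2}$, the rejection points impose a sharp ceiling on that efficiency, and fixed tuning at a 50% breakdown point gives exactly one half. In proportional samples, the maximum breakdown point raises the 3 dB requirement from $2p$ to $3p$ snapshots.

These are limit theorems without rates, so they do not contradict the simulations at $p=10$ in [5]. Non-Gaussian models, local solutions, and joint limits with $n/p^{3/2}\to\infty$ have not been treated.

## APPENDIX

### A. PROOF OF LEMMA 2

For a fixed unit vector $\boldsymbol u$, the variables $p\,\boldsymbol u^{\mathsf H}\boldsymbol P_i\boldsymbol u$ are independent, centered, and uniformly subexponential. Bernstein's inequality and a $1/4$-net of the sphere [16] give

$$\Pr\Big(\Big\|\theta\sum_ig_i\boldsymbol P_i\Big\|>t\Big)\le2\cdot9^{2p}\exp\left(-n\min\{t,t^2\}/C\right).$$

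Integrating proves (4).

(a) These claims follow from the gamma tail bound, Chebyshev's inequality, and the standard norm bound for a Gaussian matrix.

(b) We use [16, Th. 5.62]. Let $\boldsymbol Y$ have $n\le M$ independent isotropic columns $\boldsymbol Y_j\in\mathbb R^M$, each of norm $\sqrt M$. The theorem states that

$$\mathrm E\|M^{-1}\boldsymbol Y^\top\boldsymbol Y-\boldsymbol I\|\le C\sqrt{\frac{\chi\ln n}M},\qquad\chi=\frac1M\,\mathrm E\max_j\sum_{k\ne j}\langle\boldsymbol Y_j,\boldsymbol Y_k\rangle^2.$$

Traceless Hermitian matrices form a real space of dimension $M=p^2-1$. On it, $\mathrm E[(\operatorname{Tr}\boldsymbol P_i\boldsymbol B)^2]=\|\boldsymbol B\|_F^2/(p(p+1))$ and $\|\boldsymbol P_i\|_F^2=1-1/p$. The theorem thus applies to $\boldsymbol Y_i=\sqrt{p(p+1)}\,\boldsymbol P_i$.

The variables $pG_{jk}$, $j\ne k$, are uniformly subexponential, so $\chi\le Cn\ln^2p$. Hence,

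$$\mathrm E\Big\|\frac p{p-1}\boldsymbol G-\boldsymbol I\Big\|=O(p^{-1/4}\ln^{3/2}p),$$

and Markov's inequality gives (b). A sharper estimate for real data appears in [15].

(c) For a fixed unit $\boldsymbol u$ and $|J|=k$, $k\boldsymbol u^{\mathsf H}\boldsymbol S_J\boldsymbol u\sim\mathrm{Gamma}(k-1,1)$. This is at most $16\epsilon^2n$ with probability at most

$$(16\epsilon^2n)^{k-1}/(k-1)!\le e^n(16\epsilon^2)^{k-1}.$$

A union bound over $J$ and over an $\epsilon$-net of size $(3/\epsilon)^{2p}$ gives a total probability of at most $C^n\epsilon^{2(\delta n-1)}$. This tends to zero for small $\epsilon$. By (a), each centered data matrix has norm at most $3\sqrt n$. Its smallest singular value is therefore at least $4\epsilon\sqrt n-3\epsilon\sqrt n$, and $\boldsymbol S_J\succeq\epsilon^2\boldsymbol I$.

(d) By convexity and monotonicity, it suffices to take $g_i=1/p$ on a set of size $p$ and zero elsewhere. There are at most $e^{p\Lambda}$ such sets. A $p\times p$ standard complex Gaussian matrix has norm above $C\sqrt p+t$ with probability at most $e^{-t^2}$. Take $t^2=2p\Lambda$.

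(e) We have $\mathrm E|p\operatorname{Tr}(\boldsymbol P_i\boldsymbol B)|\le\|\boldsymbol B\|_F$. Consider the largest deviation of the empirical mean from this expectation over $\|\boldsymbol B\|_*\le1$. By symmetrization and contraction [17], its expected value is at most $4\,\mathrm E\|\theta\sum_i\pm\boldsymbol P_i\|$, with independent random signs. This is $O(\sqrt\theta)$ by (4), and Markov's inequality gives (e). ■

### B. PROOF OF THEOREM 3

Let $\nu=1/((1-b)N)=\lim p/h<1$. Under (B2), $\Lambda$ is bounded.

#### 1) SPECTRA OF ALL SUBSAMPLES

For fixed $J$ of size $h$, the spectral distribution of $\boldsymbol S_J$ tends to the Marčenko–Pastur law $\pi_\nu$ [18]. Its moments of orders $2$, $-1$, and $-2$ are $1+\nu$, $(1-\nu)^{-1}$, and $(1-\nu)^{-3}$.

For Lipschitz $f$, Mirsky's singular value inequality shows that $p^{-1}\operatorname{Tr}f(\boldsymbol S_J^{1/2})$ is a $C/p$-Lipschitz function of the data. By Gaussian concentration, a deviation of size $t$ from its median has probability at most $2e^{-p^2t^2/C}$. This survives a union bound over $2^n$ sets. By Lemma 2(a) and (c), all these spectra lie in a fixed compact subset of $(0,\infty)$ with high probability. Hence, for each continuous $f$ on $(0,\infty)$,

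$$\max_{|J|=h}\Big|p^{-1}\operatorname{Tr}f(\boldsymbol S_J)-\int f\,\mathrm d\pi_\nu\Big|\to0.\tag{15}$$

#### 2) APPROXIMATION BY A SUBSAMPLE COVARIANCE

Let $H_0=\{1,\dots,h\}$. Relative to the mean and SCM of $H_0$, each of its points has squared distance distributed as $(h-1)\,\mathrm{Beta}(p,h-1-p)$. By the exponential concentration of this law, the largest is $p(1+o(1))$. Inflating $\boldsymbol S_{H_0}$ by a factor $1+o(1)$ gives zero loss to all $h$ points, and so satisfies (1).

For the set $H$ of Lemma 1, (15) then gives $\ln|\widehat{\boldsymbol\Sigma}|\le\ln|\boldsymbol S_H|+o(p)$. Also, $\operatorname{Tr}(\boldsymbol A\boldsymbol S_H)\le p+o(p)$. Thus, $\boldsymbol M=\boldsymbol S_H^{1/2}\boldsymbol A\boldsymbol S_H^{1/2}$ has $D(\boldsymbol M)=o(p)$.

For each $\epsilon>0$, we have $|\lambda-1|\le\epsilon+C_\epsilon(\lambda-1-\ln\lambda)$, so $\|\boldsymbol M-\boldsymbol I\|_*=o(p)$. Using (6) and $\widehat{\boldsymbol\Sigma}-\boldsymbol S_H=\widehat{\boldsymbol\Sigma}(\boldsymbol S_H^{-1}-\boldsymbol A)\boldsymbol S_H$, we obtain

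$$\|\boldsymbol A-\boldsymbol S_H^{-1}\|_*=o(p),\qquad\|\widehat{\boldsymbol\Sigma}-\boldsymbol S_H\|_*=o(p).\tag{16}$$

#### 3) THE SINR

By (6), (15), and (16), $\|\widehat{\boldsymbol\Sigma}\|_F^2/p\to1+\nu$. Taking Frobenius norms in (5) and applying (6) and Lemma 2(b) gives $p\|\boldsymbol v\|^2\to\nu$.

Choose $\delta>0$ with $(1+\delta N)\nu<1$, and let $J$ index the $\lceil p+\delta n\rceil$ largest $v_i$. For a constant $\epsilon>0$, with high probability,

$$\sum_{i\in J}v_i\le\sqrt{|J|}\,\|\boldsymbol v\|\le1-2\epsilon.$$

The remaining entries then sum to at least $\epsilon$, so $v_i\ge\epsilon/n$ on $J$. Therefore, $\widehat{\boldsymbol\Sigma}\succeq\epsilon|J|\boldsymbol S_J/(2n)$, and Lemma 2(c) gives $\|\boldsymbol A\|\le C$.

Now (3), (15), and (16) imply $\boldsymbol s^{\mathsf H}\boldsymbol A\boldsymbol s\to(1-\nu)^{-1}$ and $\boldsymbol s^{\mathsf H}\boldsymbol A^2\boldsymbol s\to(1-\nu)^{-3}$. Hence, $\eta\to1-\nu$. ■

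### C. PROOF OF THEOREM 4

#### 1) THE EFFICIENCY CURVE

Part (i) is Theorem 2 with $\omega=0$. For $\tau>0$, (B1) holds with $R(t)=r(t/\tau)$ and $\omega=\tau\Delta$. Substituting $y=\tau\sigma$ and $W=\tau U$ in (7) gives $V=\tau\psi(\tau)$.

As a minimum of affine functions of $\tau$, $\psi$ is concave, and $\mathrm E[U^2]/2$ is a supergradient for each minimizer. At a point of differentiability, $\mathcal M=\{2\tau^2\psi'(\tau)\}$, so Theorem 1 proves (ii).

For (iii), let $(y,W)$ be any minimizer, and write $m=\mathrm E[W^2]$.

#### 2) SMALL $\tau$

Take $y_0=1/(1-b)$. Let $W_0=\tau Z+y_0$ on an independent event of probability $1-b$, and zero otherwise. This pair is feasible, so

$$-y+\frac m2\le-\frac1{2(1-b)}+\frac{(1-b)\tau^2}2.$$

By (8), $y\le\tau\Delta+(\sqrt m+\tau)/\sqrt{1-b}$. Combining these bounds gives $(\sqrt m-(1-b)^{-1/2})^2=O(\tau)$ as $\tau\to0$.

#### 3) LARGE $\tau$

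Write $y=\tau\sigma_0+u$ and $Q=r'(Z+\sigma_0)$. Up to a constant, the objective is $-u+m/2$, and the constraint is

$$\mathrm E\left[r\left(Z+\sigma_0+(u-W)/\tau\right)\right]\le b.$$

The pair $(u,W)=(0,0)$ is feasible, so a minimizer has $m\le2u$. By (9) and the Lipschitz continuity of $r$, $\mathrm E[r(Z+\sigma_0+u/\tau)]\le b+C/\tau$. The map $\sigma\mapsto\mathrm E[r(Z+\sigma)]$ is increasing, with derivative $\mathrm E[Q]>0$ at $\sigma_0$. Hence, $u$ and $m$ stay bounded as $\tau\to\infty$.

Taylor expansion of the constraint gives $u\,\mathrm E[Q]\le\mathrm E[QW]+O(1/\tau)$. By the Cauchy–Schwarz inequality, $u\le\sqrt{m\xi}+O(1/\tau)$.

The same expansion shows that $W=Q/\mathrm E[Q]$ and $u=\xi-C/\tau$ are feasible for a sufficiently large constant $C$ and all large $\tau$. Their objective value is $-\xi/2+O(1/\tau)$. Therefore,

$$m/2-\sqrt{m\xi}\le-\xi/2+O(1/\tau),$$

which gives $(\sqrt m-\sqrt\xi)^2=O(1/\tau)$. ■
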